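# On Reduced Chains and the Convergence Rate of Reversible MCMC Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The diagnostic of Raftery and Lewis (1992) replaces a Markov chain by a reduced chain on two cells of the state space. Brooks and Roberts (1999) showed that, for the independence sampler, well-chosen cells recover the true convergence rate to any accuracy. We determine what replaces this result for a general reversible sampler with an atomless target.

Let $\rho$ be the top of the spectrum on functions of mean zero, which is the convergence rate of any positive sampler. Let $\rho_k$ be the supremum of the same quantity over reduced chains with at most $k$ cells. We prove that $0\le\rho-\rho_k\le 40\sqrt{(1-\rho)(\rho-h)}/k$, where $h\in[0,\rho]$ is the holding probability of the slowest mode. For the independence sampler $h=\rho$, and the error vanishes.

We also find, for each $h<\rho<1$, the best possible constant when the chain is fixed and $k\to\infty$. A random walk Metropolis example shows that the order $\sqrt{1-\rho}/k$ is attained for all $k$ simultaneously.

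**Keywords**: Markov chain Monte Carlo; Convergence Diagnosis; Reduced Chain; Cheeger's Inequality; Quantisation

## 1 Introduction

The convergence rate of an MCMC sampler is seldom available in closed form. One way to estimate it is to divide the state space into cells and treat the sequence of visited cells as a finite Markov chain. Raftery and Lewis (1992) do this with two cells, separated by a quantile. Brooks and Roberts (1999) showed that the resulting rate can be far too optimistic. They also proved, in their Theorem 3.1, that for the independence sampler it tends to the true rate as one cell shrinks to the point of largest importance weight. They left open the question of what holds for other samplers.

For two cells, the general comparison is Cheeger's inequality; see Lawler and Sokal (1988) and Sinclair and Jerrum (1989), and Montenegro (2007) for better constants. Peyre (2010) gives a sharp comparison of a similar kind for maximal correlations. These inequalities do not improve as cells are added.

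For more cells, the results known to us depend on further features of the chain. Djurdjevac *et al* (2012) bound the eigenvalue error by the error of projecting eigenfunctions onto the partition. Drach *et al* (2026) bound the loss of correlation from below by the error of quantising a singular function. Kwok *et al* (2013) approximate the second eigenfunction by a step function, with an error controlled by a higher eigenvalue.

Here we show that the best $k$-cell reduction of any reversible chain with an atomless target has error $O(1/k)$. The constant is absolute, and no eigenfunction need exist. For the independence sampler our bound is zero, and for $k=2$ it gives Cheeger's inequality with a larger constant. We then find the optimal asymptotic constant and give examples showing that the order cannot be improved.

## 2 The Method with Several Cells

Let $P$ be a transition kernel on a standard Borel space $S$, reversible with respect to a probability measure $\pi$. Except in Theorem 3.2, we assume that $\pi$ has no atoms. Let $(X,Y)$ be two successive states at stationarity, and put

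$$\mathcal E(g)=\tfrac12\,\mathbb E\{g(X)-g(Y)\}^2,\qquad \gamma=1-\rho=\inf_g\frac{\mathcal E(g)}{\operatorname{Var}g},$$

the infimum being over non-constant $g\in L^2(\pi)$. Thus $\rho$ is the top of the spectrum of $P$ on functions of mean zero. It is the $L^2$ convergence rate whenever the spectrum is bounded below by $-\rho$. This is so for positive samplers, which include lazy chains and chains thinned by an even factor, and for all of our examples. The proofs do not use this condition.

A partition into cells $A_1,\dots,A_k$ of positive probability gives a *reduced chain*, with transition probabilities $\mathbb P(Y\in A_j\mid X\in A_i)$. Its second largest eigenvalue is given by the same variational formula, with $g$ constant on cells. Let $\rho_k$ be the supremum of this eigenvalue over partitions with at most $k$ cells. Then

$$\gamma_k=1-\rho_k=\inf\left\{\frac{\mathcal E(g)}{\operatorname{Var}g}:\ g\text{ is non-constant and takes at most }k\text{ values}\right\}. \tag{1}$$

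Let $r(x)=P(x,\{x\})$, and let $r^*$ be its essential supremum. The rate for the partition $\{A,A^c\}$ is

$$\rho_A=\frac{\mathbb P(Y\in A\mid X\in A)-\pi(A)}{1-\pi(A)}\ \ge\ \frac{\inf_A r-\pi(A)}{1-\pi(A)}. \tag{2}$$

Taking $A$ small, with $r$ close to $r^*$ on $A$, gives $\rho_2\ge r^*$. This use of rejection probabilities is well known; see Roberts and Tweedie (1996).

Call $(f_n)$ a *slow sequence* if $\pi(f_n)=0$, $\pi(f_n^2)=1$ and $\mathcal E(f_n)\to\gamma$. We define the *holding probability of the slowest mode* by

$$h=\sup\Big\{\limsup_{n}\pi(rf_n^2):\ (f_n)\text{ is a slow sequence}\Big\}.$$

By a diagonal argument, some slow sequence has $\pi(rf_n^2)\to h$. We have

$$0\le h\le r^*\le\rho_2\le\rho_k\le\rho. \tag{3}$$

If $r^*=\rho$, then the standardised indicators of the small sets just described form a slow sequence, and so $h=\rho$.

## 3 A General Result for Reversible Samplers

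**Theorem 3.1** *Let $P$ be reversible with respect to an atomless probability measure on a standard Borel space.*

*(a) For every $k\ge2$,*

$$0\le\rho-\rho_k\le\frac{40}{k}\sqrt{(1-\rho)(\rho-h)}.$$

*(b) If $h<\rho<1$, then*

$$\limsup_{k\to\infty}k(\rho-\rho_k)\le C(\rho,h):=\frac{3}{2\sqrt2}\,(\rho-h)\operatorname{arcosh}\frac{1-h}{\rho-h}\le\frac32\sqrt{(1-\rho)(\rho-h)}.$$

*These bounds are optimal in the following senses.*

*(c) For all $0\le h<\rho<1$ and $\epsilon>0$, there is such a chain, with these values of $h$ and $\rho$, for which $\liminf_k k(\rho-\rho_k)\ge C(\rho,h)-\epsilon$.*

*(d) There is an absolute constant $c>0$, and there are random walk Metropolis samplers with $\rho<1$ arbitrarily close to one, such that $\rho-\rho_k\ge c\sqrt{1-\rho}/k$ for every $k\ge2$.*

We prove (a) and (b) here, and (c) and (d) in Sections 4.2 and 5. The idea is to restrict a slow function to a window of values, round it, and average over the position of the window on a logarithmic scale.

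Several ingredients are borrowed. The averaging combines the threshold argument for Cheeger's inequality with the localisation formula for Schrödinger operators (Simon, 1983). Random rounding of test functions appears in Bilu and Linial (2006). Step 6 uses companding and dither from quantisation theory (Gray and Neuhoff, 1998), and its profile $\cos^{3/2}$ is the extremal function of an inequality of Sz.-Nagy (1941).

**Proof of (a) and (b)**: Write $a=\rho-h$ and $\kappa=3/(2\sqrt2)$.

*Step 1: rounding.* Let $V$ be a set of at most $k$ real numbers. For $y\in[\min V,\max V]$, let $y_-\le y\le y_+$ be the nearest points of $V$ on either side, and put $v(y)=(y-y_-)(y_+-y)$. We claim that every measurable $\varphi:S\to[\min V,\max V]$ satisfies

$$\gamma_k\operatorname{Var}\varphi\le\mathcal E(\varphi)+\pi\{(\rho-r)\,v(\varphi)\}. \tag{4}$$

For $U$ uniform on $(0,1)$, let $R(y,U)=y_+$ if $U(y_+-y_-)<y-y_-$, and let $R(y,U)=y_-$ otherwise. This has mean $y$ and variance $v(y)$, and it is non-decreasing in $y$.

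Take a refining sequence of finite partitions of $S$ that separates points. Given one of these partitions, attach independent uniform variables to its cells, and set $g(x)=R(\varphi(x),U_x)$, where $U_x$ is the variable of the cell containing $x$. The covariance of $g(x)$ and $g(y)$ is bounded, equals $v(\varphi(x))$ if $x=y$, and vanishes if $x$ and $y$ lie in different cells. Along the sequence of partitions, dominated convergence therefore gives

$$\mathbb E\,\mathcal E(g)\to\mathcal E(\varphi)+\pi\{(1-r)v(\varphi)\},\qquad \mathbb E\operatorname{Var}g\to\operatorname{Var}\varphi+\pi\{v(\varphi)\}.$$

The second limit uses the absence of atoms. Since $\mathcal E(g)\ge\gamma_k\operatorname{Var}g$ and $\gamma_k\ge\gamma$, we obtain (4).

*Step 2: a family of windows.* Let $z\ge200/k^2$. We construct sets $V_t$ of at most $k$ points, non-decreasing functions $\varphi_t:\mathbb R\to[\min V_t,\max V_t]$, and a measure $\lambda$ on the indices $t$, such that for all real $x,y$,

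$$(x-y)^2\le\int\{\varphi_t(x)-\varphi_t(y)\}^2\,d\lambda\le(1+4z)(x-y)^2, \tag{5}$$

$$\int v_t(\varphi_t(x))\,d\lambda\le\frac{83}{zk^2}\,x^2. \tag{6}$$

Here $v_t$ is the rounding variance for $V_t$.

Write $\omega=\sqrt z=\cot\beta$, with $\beta$ acute, and $L=2\beta/\omega$. Let $\phi$ be the continuous function that is zero for $x\le1$, equals $x\sin(\omega\log x)$ on $[1,e^L]$, and is constant for $x\ge e^L$. For $0<s<L$,

$$\phi'(e^s)=\sqrt{1+z}\,\cos(\omega s-\beta)>0 .$$

Put $\phi_t(x)=e^t\phi(e^{-t}x)$ and $I=L/2+\sin^2\beta$. For $x>0$, direct integration gives

$$\int_{\mathbb R}\phi_t(x)^2dt=x^2\left\{\int_0^L\sin^2(\omega s)\,ds+\tfrac12\sin^22\beta\right\}=Ix^2,\qquad \int_{\mathbb R}\phi_t'(x)^2dt=(1+z)I.$$

Let $\Phi(x)\in L^2(dt)$ be the function $t\mapsto I^{-1/2}\phi_t(x)$. For $x\ge0$ this curve has norm $x$ and speed $\sqrt{1+z}$. Hence, for $x,y\ge0$,

$$(x-y)^2\le\|\Phi(x)-\Phi(y)\|^2\le(1+z)(x-y)^2.$$

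The parallelogram law then gives

$$(1-z)(x+y)^2\le\|\Phi(x)+\Phi(y)\|^2\le(x+y)^2 .$$

We distinguish two cases.

- If $z<1/2$, take $\varphi_t(x)=\phi_t(x)-\phi_t(-x)$, with $d\lambda=dt/\{(1-z)I\}$, and put $m=\lfloor(k-1)/2\rfloor$. Then (5) holds because $(1+z)/(1-z)\le1+4z$.
- If $z\ge1/2$, take both families $\phi_t(x)$ and $-\phi_t(-x)$, each with measure $2\,dt/I$, and put $m=k-1$. For points of the same sign, (5) holds because $2(1+z)\le1+4z$. For points of opposite sign the integral is $2(x^2+y^2)$, and (5) holds again.

Let $\delta=L/m$, and let $V_t$ consist of the values of $\varphi_t$ at the points $\pm e^{t+i\delta}$, $0\le i\le m$. There are $2m+1$ values in the first case and $m+1$ in the second, so at most $k$ in either.

In the first case $k>20$, so in both cases $m\ge0.45k$. Also $(1+z)L^2=4\beta^2/(z\sin^2\beta)\le9.9/z$. Therefore

$$(1+z)\delta^2\le\frac{49}{zk^2}<\frac14 .$$

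For given $x$, the variance $v_t(\varphi_t(x))$ vanishes unless $0<\log|x|-t<L$, and in the second case it vanishes on one of the two families. The remaining indices have $\lambda$-measure at most $2L/I\le4$. For each of them, $\varphi_t(x)$ lies in a gap of $V_t$ of length at most

$$\sqrt{1+z}\,(e^\delta-1)|x|\le1.3\sqrt{1+z}\,\delta|x|.$$

The variance is at most a quarter of the squared gap, and $1.3^2\times49<83$. This proves (6).

*Step 3: proof of (a).* Let $f$ have mean zero and variance one. Apply (4) to $\varphi_t(f)$ and integrate over $t$. The lower bound in (5), applied to two independent draws from $\pi$, gives $\int\operatorname{Var}\varphi_t(f)\,d\lambda\ge1$. Since $r\le\rho$ almost everywhere, (5) and (6) yield

$$\gamma_k\le(1+4z)\,\mathcal E(f)+\frac{83}{zk^2}\,\pi\{(\rho-r)f^2\}.$$

Passing to the limit along a slow sequence with $\pi(rf_n^2)\to h$, we get

$$\rho-\rho_k\le4z\gamma+\frac{83a}{zk^2}\qquad\text{for all }z\ge200/k^2. \tag{7}$$

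If $\gamma=0$, let $z\to\infty$. Otherwise put $z=5\sqrt{a/\gamma}/k$. If this value is admissible, (7) gives the bound $36.6\sqrt{a\gamma}/k$. If it is not, then $\sqrt a<40\sqrt\gamma/k$, and (3) gives $\rho-\rho_k\le a\le40\sqrt{a\gamma}/k$. This proves (a).

For (b), fix a slow sequence with $\pi(rf_n^2)\to h$. After passing to a subsequence, $(\xi_n,\eta_n)=(f_n(X),f_n(Y))$ converges in law to an exchangeable pair $(\xi,\eta)$. The $\xi_n$ are uniformly integrable, so $\mathbb E\xi=0$, and also $\mathbb E\xi^2\le1$.

*Step 4: the case $\mathbb E\xi^2>0$.* We show that here $k(\rho-\rho_k)\to0$. The operator $\rho-P$ is bounded and non-negative on functions of mean zero, so $(\rho-P)f_n\to0$ in $L^2(\pi)$. Testing against bounded continuous functions of $f_n$ gives $\mathbb E(\eta\mid\xi)=\rho\xi$. Consequently, if $\varphi(x)=xu(x)$ with $u$ bounded, then

$$\tfrac12\mathbb E\{\varphi(\xi)-\varphi(\eta)\}^2=\gamma\,\mathbb E\varphi(\xi)^2+\tfrac12\mathbb E\big[\xi\eta\{u(\xi)-u(\eta)\}^2\big]. \tag{8}$$

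Fix $\epsilon>0$, and now let $L=\epsilon\sqrt k$. Take $u=1$ for $|x|\le e^L$, $u=0$ for $|x|\ge e^{2L}$, and $u$ linear in $\log|x|$ in between. Because $|xy|\log^2|x/y|\le(x-y)^2$, the last term of (8) is at most

$$\frac1{2L^2}\,\mathbb E\big[(\xi-\eta)^2;\ \max(|\xi|,|\eta|)>e^L\big]=o(1/k).$$

Moreover $|\mathbb E\varphi(\xi)|\le e^{-L}$ and $\operatorname{Var}\varphi(\xi)\to\mathbb E\xi^2$.

Take $V=\{\sinh(i\delta):|i|\le m\}$, with $m=\lfloor(k-1)/2\rfloor$ and $\delta=3L/m$. For large $k$ this grid spans the range of $\varphi$, and $v(y)\le\delta^2(1+y^2)$. Both $\varphi$ and $v\circ\varphi$ are bounded and continuous, so we may apply (4) to $\varphi(f_n)$ and let $n\to\infty$. Together with (8), this gives

$$(\rho-\rho_k)\operatorname{Var}\varphi(\xi)\le o(1/k)+2\delta^2 .$$

Hence $\limsup k(\rho-\rho_k)\le72\epsilon^2/\mathbb E\xi^2$, and $\epsilon$ is arbitrary.

*Step 5: the case $\xi=0$.* Here $\pi|f_n|\to0$, and we reduce the problem to one on the real line. From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$. Let $\Psi_k$ be the set of functions $\psi$ with $0<\|\psi\|<\infty$ for which $e^x\psi(x)$ takes at most $k$ non-zero values. For a probability measure $\nu$ on $\mathbb R$, define

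$$J_\nu(\psi)=\frac12\int\|\psi(\cdot+s)-\psi\|^2\,\nu(ds),\qquad \Lambda_k(\nu)=\inf_{\psi\in\Psi_k}\frac{J_\nu(\psi)}{\|\psi\|^2}.$$

Put $s_n=\log(\xi_n/\eta_n)$ when $\xi_n\eta_n>0$, and

$$\nu_n(B)=\mathbb E[(\xi_n\eta_n)^+;\ X\ne Y,\ s_n\in B].$$

Applying the definition of $\rho$ to $f_n^+$ and $f_n^-$ gives

$$\mathbb E\,\xi_n\eta_n\le\mathbb E(\xi_n\eta_n)^+=\sum_\pm\pi(f_n^\pm Pf_n^\pm)\le\rho+(\pi|f_n|)^2 .$$

Thus $\mathbb E(\xi_n\eta_n)^+\to\rho$. The event $X=Y$ contributes $\pi(rf_n^2)$ to this expectation, so $\nu_n(\mathbb R)\to a$.

Since $\int(\cosh s-1)\,d\nu_n\le\mathcal E(f_n)$, a subsequence of $(\nu_n)$ converges weakly to $a\nu$, where $\nu$ is a probability measure with

$$\int\cosh s\,d\nu\le1+\frac\gamma a=\cosh\ell,\qquad \ell=\operatorname{arcosh}\frac{1-h}{\rho-h}.$$

The function $\cosh\sqrt t$ is convex and increasing, so Jensen's inequality gives $\int s^2d\nu\le\ell^2$.

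Let $\psi\in\Psi_{k-1}$ have norm one, and put $G(s)=\langle\psi,\psi(\cdot+s)\rangle$. This function is continuous and bounded by $G(0)=1$. Define $g_t^\pm=f_n^\pm\,\psi(\log f_n^\pm-t)$, with value zero where $f_n^\pm=0$. Each such function $g$ takes at most $k$ values, so (1) gives $\pi(gPg)\le\rho_k\pi(g^2)+\pi(g)^2$. Integrating over $t\in\mathbb R$ and summing over the two signs, we find

$$\pi(rf_n^2)+\int G\,d\nu_n\le\rho_k+(\pi|f_n|)^2 .$$

Let $n\to\infty$ and use $\int G\,d\nu=1-J_\nu(\psi)$. Taking the infimum over $\psi$ gives

$$\rho-\rho_k\le a\,\Lambda_{k-1}(\nu). \tag{9}$$

The measure $\nu$ does not depend on $k$, so it remains to prove that $\limsup k\Lambda_k(\nu)\le\kappa\ell$.

*Step 6: the optimal window.* Let $\chi=\cos^{3/2}$ on $[-\pi/2,\pi/2]$, and $\chi=0$ elsewhere. Then

$$\int\chi^2=\tfrac43,\qquad\int\chi'^2=\tfrac32,\qquad\int\chi^{2/3}=2 .$$

Fix $0<\epsilon<1$ and set $p=(\chi^{2/3}+\epsilon)/(2+\pi\epsilon)$. This function is Lipschitz and bounded away from zero, and it has integral one over $[-\pi/2,\pi/2]$. Put $L=\sqrt{\kappa\ell k}$. Let $U$ and $\tau$ be independent and uniform on $(0,1)$ and $((1-\epsilon)k,\,k-1)$ respectively. Define $N$, $\bar x$ and $\psi$ by

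$$N(x)=U+\tau\int_0^{x/L}p,\qquad N(\bar x)=\lfloor N(x)\rfloor+\tfrac12,\qquad\psi(x)=\chi(\bar x/L)\,e^{\bar x-x}.$$

At most $\tau+1\le k$ of the points $\bar x$ have $\chi(\bar x/L)\ne0$, so $\psi\in\Psi_k$ for large $k$.

Uniformly in $x$, $U$ and $\tau$, we have $\bar x-x=O(k^{-1/2})$. Expanding the exponential and using the Lipschitz property of $\chi$ and $p$ gives $\psi=u+\Delta+O(1/k)$, where

$$u(x)=\chi(x/L),\qquad\Delta(x)=\frac{L\,u(x)}{\tau\,p(x/L)}\,T(N(x)),\qquad T(y)=\lfloor y\rfloor+\tfrac12-y .$$

All these terms vanish outside an interval of length $O(L)$. So $\|\Delta\|^2=O(L/k)$, the remainder has squared norm $O(L/k^2)$, and $\|\psi\|^2\sim4L/3$ uniformly. Also

$$J_\nu(u)\le\tfrac12\ell^2\|u'\|^2=\frac{3\ell^2}{4L}=O(L/k).$$

Now $J_\nu$ is a non-negative quadratic form bounded by $2\|\cdot\|^2$, and $\mathbb E\Delta=0$. It follows that

$$\mathbb EJ_\nu(\psi)=J_\nu(u)+\mathbb E\|\Delta\|^2-\int\mathbb E\langle\Delta,\Delta(\cdot+s)\rangle\,\nu(ds)+o(L/k). \tag{10}$$

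We have $\mathbb E\,T(y+U)T(y'+U)=B(y-y')$, where $B$ is bounded and periodic, with mean zero and $B(0)=1/12$. For fixed $s\neq0$, write $N(x+s)-N(x)=\tau d$. Then $|d|\ge|s|\inf p/L$, so $k|d|\to\infty$ uniformly in $x$. Integration by parts in $\tau$ gives $\mathbb E\{\tau^{-2}B(\tau d)\}=o(k^{-2})$.

The integrand in (10) is therefore $o(L/k)$ for each $s\ne0$. It is non-negative at $s=0$, and it is $O(L/k)$ uniformly in $s$. By dominated convergence, the integral is bounded below by a term that is $o(L/k)$. Finally,

$$\mathbb E\|\Delta\|^2\le\frac{L^3}{12(1-\epsilon)^2k^2}\int\frac{\chi^2}{p^2}\le\frac{(2+\pi\epsilon)^2L^3}{6(1-\epsilon)^2k^2}.$$

Divide (10) by $4L/3$, and let $k\to\infty$ and then $\epsilon\to0$. We obtain

$$\limsup_k k\Lambda_k(\nu)\le\frac{9\ell^2k}{16L^2}+\frac{L^2}{2k}=\kappa\ell .$$

With (9), this gives the first inequality in (b). The second follows from $a\ell^2/2\le a(\cosh\ell-1)=\gamma$. □

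The cells produced by Step 1 need not be separated by quantiles. If we give up the factor involving $h$, quantiles suffice, and the functional may be chosen in advance.

**Theorem 3.2** *Let $P$ be reversible with respect to $\pi$, which may have atoms. Let $\theta\in L^2(\pi)$ be non-constant, with lag-one autocorrelation $\varrho$. For $k\ge2$, let $\rho_k(\theta)$ be the supremum of the second eigenvalue of the reduced chain over partitions defined by at most $k$ intervals of values of $\theta$. Then*

$$\rho_k(\theta)\ge\varrho-\frac{57}{k}\sqrt{1-\varrho}.$$

**Proof**: Let $\varphi$ be a non-decreasing function of $\theta$, and in Step 1 use a single variable $U$ for the whole space. Then $g=R(\varphi,U)$ is also a non-decreasing function of $\theta$, so its level sets are defined by intervals. Moreover $\mathbb E\operatorname{Var}g\ge\operatorname{Var}\varphi$ and $\mathbb E\,\mathcal E(g)\le\mathcal E(\varphi)+2\pi\{v(\varphi)\}$. Hence

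$$\{1-\rho_k(\theta)\}\operatorname{Var}\varphi\le\mathcal E(\varphi)+2\pi\{v(\varphi)\}.$$

The functions $\varphi_t$ are non-decreasing, so we may repeat Step 3 with $f$ the standardised version of $\theta$. We replace $\gamma$ by $1-\varrho$, $a$ by $2$, and (3) by the trivial bound $\varrho-\rho_k(\theta)\le2$. The resulting constant is $40\sqrt2<57$. □

In particular, letting $\theta$ run through a slow sequence shows that $\rho-\rho_k\le57\sqrt{1-\rho}/k$ for reversible chains on discrete spaces too.

## 4 Examples

### 4.1 The Independence Sampler

Let the target and proposal have densities $\pi$ and $q$. Put $w=\pi/q$, and let $w^*$ be its essential supremum. A proposal from $x$ is accepted with probability

$$\int\min\{q(y),\pi(y)/w(x)\}\,dy\le1/w(x),$$

so $r(x)\ge1-1/w(x)$. On the other hand $P(x,\cdot)\ge\pi(\cdot)/w^*$, which gives $\rho\le1-1/w^*$. By (3), $r^*=\rho=1-1/w^*$, the rate found by Liu (1996).

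Thus $h=\rho$, and Theorem 3.1(a) becomes the equality $\rho_2=\rho$. By (2), the supremum is approached along any sets $A$ with $\pi(A)\to0$ and $\inf_Aw\to w^*$. This is the theorem of Brooks and Roberts (1999).

### 4.2 An Extremal Example

To prove Theorem 3.1(c), we first show that the construction in Step 6 cannot be improved when $\nu$ has an even, compactly supported density. The proof adapts the Riccati substitution from the calculus of variations.

**Lemma 4.1** *Let $Z$ have a fixed even, compactly supported density with variance one, and let $\nu_\sigma$ be the law of $\sigma Z$. If $k\sigma\to\infty$ with $\sigma$ bounded, then $\liminf k\Lambda_k(\nu_\sigma)/\sigma\ge\kappa$.*

**Proof**: Fix $0<\vartheta<1$, and choose $M$ with $M/\sqrt{1+M^2}>\vartheta$. Put

$$J=J_{\nu_\sigma},\qquad A=\sigma^2/2,\qquad\mu=\vartheta\kappa\sigma/k,$$

so that $\mu\to0$ and $\mu/\sqrt A=3\vartheta/(2k)$. Let $\psi\in\Psi_k$ have norm one. We show that $J(\psi)\ge\vartheta\mu\{1-o(1)\}$, and for this we may assume that $J(\psi)\le\mu$. All estimates below are uniform in $\psi$.

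Let $y_1,y_2,\dots$ be the logarithms of the moduli of the non-zero values of $e^x\psi(x)$. There are at most $k$ of them. Set

$$d(y)=\min\big\{1,\ \min_i|1-e^{y_i-y}|\big\}.$$

Consider the differential equation

$$\Omega'=(b^2-d^2)^+,\qquad b=\sqrt{\mu+\Omega^2/A}, \tag{11}$$

with $\Omega=-M\sqrt{A\mu}$ near $-\infty$, where $d=1$ and the right side vanishes. We claim that, once $k\sigma$ is large, the non-decreasing function $W=\Omega/\sqrt{A\mu}$ never reaches $M$.

As long as $|W|\le M$, we have $\sqrt\mu\le b\le\bar b=\sqrt{\mu(1+M^2)}$, and

$$\left(\frac W{\sqrt{1+W^2}}\right)'=\frac\mu{\sqrt A}\,\frac{(b^2-d^2)^+}{b^3}\le\frac{3\vartheta}{2k}\sum_i\frac{\{b^2-(1-e^{y_i-y})^2\}^+}{b^3}.$$

The $i$th term vanishes outside the interval $|y-y_i|\le2\bar b$. Across this interval $W$ changes by at most $4\bar b^3/\sqrt{A\mu}=O(1/k)$, so $b$ is constant there up to a factor $1+o(1)$. On the same interval, $|1-e^{y_i-y}|=|y-y_i|\{1+o(1)\}$.

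For constant $b$ we have $\int b^{-3}(b^2-t^2)^+dt=4/3$, so each term has integral at most $4/3+o(1)$. The total increase of $W/\sqrt{1+W^2}$ is thus at most $2\vartheta+o(1)$. This is less than $2M/\sqrt{1+M^2}$, which proves the claim. So (11) has a solution on the whole line, with

$$|\Omega|\le M\sqrt{A\mu},\qquad0\le\Omega'\le(1+M^2)\mu. \tag{12}$$

Let $\hat\jmath$ be the characteristic function of $Z$. The form $J$ has Fourier multiplier $1-\hat\jmath(\sigma\omega)$. The function $1-\hat\jmath(t)$ equals $t^2/2+O(t^4)$ near zero, is positive elsewhere, and tends to one at infinity. Hence there are constants $C_0$ and $t_0$ such that

$$\frac{\omega^2}{1-\hat\jmath(\sigma\omega)}\le\frac1A+C_0\omega^2,\qquad\text{and}\qquad1-\hat\jmath(t)\ge\vartheta\quad\text{for }|t|>t_0. \tag{13}$$

Write $\psi=u+\Delta$, where $u$ is the part of $\psi$ with frequencies $|\sigma\omega|\le t_0$. Then $u$ is smooth, and (13) gives

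$$J(\psi)\ge J(u)+\vartheta\|\Delta\|^2,\qquad\|u\|^2=1-O(\mu),\qquad\|u'\|^2=O(\mu/A)=o(1). \tag{14}$$

In what follows, $\Omega$, $\Omega'$ and $d$ are evaluated at $x+\log|u(x)|$. The definition of $d$ gives $|\Delta|\ge|u|d$. Let $F=u\Omega$. Since $\Omega$ is constant near $-\infty$, the function $F$ is continuously differentiable, even at zeros of $u$, and

$$F'=u'\Omega+(u+u')\Omega' .$$

By (12) and (14), $\|F'\|=O(\mu)$. Using first (11) and then $\int(uF)'=0$, we find

$$\mu\|u\|^2+\frac{\|F\|^2}A-\|\Delta\|^2\le\int u^2\Omega'=-2\langle u',F\rangle-\int uu'\Omega' .$$

The last integral is $o(\mu)$. Plancherel's theorem and (13) give

$$-2\langle u',F\rangle\le J(u)+\frac{\|F\|^2}{A}+C_0\|F'\|^2 .$$

Therefore $J(u)+\|\Delta\|^2\ge\mu\{1-o(1)\}$. By (14), $J(\psi)\ge\vartheta\mu\{1-o(1)\}$, and we let $\vartheta\to1$. □

**Proof of Theorem 3.1(c)**: Given $0\le h<\rho<1$, define $a$ and $\ell$ as before. Choose an even, compactly supported probability density $j$ with $\int j(s)\cosh s\,ds=\cosh\ell$. Write $\nu$ for its law and $\sigma^2$ for its variance. By concentrating $j$ near $\pm\ell$, we can make $\sigma$ as close to $\ell$ as we wish.

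On $S=(0,\infty)$ take $\pi(dx)=2e^{-2x}dx$. Put $p(x)=a\int_x^\infty j(s)e^s\,ds$, and

$$P(x,dy)=h\,\delta_x(dy)+a\,j(x-y)e^{x-y}\,dy+\frac{p(x)p(y)}{\pi(p)}\,\pi(dy).$$

The total mass is $h+a\cosh\ell=1$, and each term is reversible. The holding probability is $h$ at every point.

For $g\in L^2(\pi)$, let

$$\psi(x)=\sqrt2\,e^{-x}g(x)\quad(x>0),\qquad\psi(x)=0\quad(x\le0), \tag{15}$$

so that $\|\psi\|^2=\pi(g^2)$. Then

$$\mathcal E(g)=(1-\rho)\|\psi\|^2+aJ_\nu(\psi)-\frac{\pi(pg)^2}{\pi(p)} .$$

Adding a constant to $g$ changes neither $\mathcal E(g)$, nor $\operatorname{Var}g$, nor the number of values taken. We may therefore assume that $\pi(pg)=0$. Since $\operatorname{Var}g\le\|\psi\|^2$, we then have

$$\frac{\mathcal E(g)}{\operatorname{Var}g}\ge1-\rho+a\,\frac{J_\nu(\psi)}{\|\psi\|^2}. \tag{16}$$

The functions $g_n=e^x1_{[n,2n]}$ have $\|\psi\|^2=2n$, $J_\nu(\psi)=O(1)$ and $\pi(g_n)\to0$. Together with (16), this shows that the top of the spectrum is the prescribed value $\rho$. The spectrum is bounded below by $h-a\ge-\rho$, so $\rho$ is also the convergence rate.

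If $g$ takes at most $k$ values, then $\psi\in\Psi_k$. So (16) gives $\rho-\rho_k\ge a\Lambda_k(\nu)$, and Lemma 4.1 gives $\liminf k(\rho-\rho_k)\ge\kappa a\sigma$. This can be made arbitrarily close to $\kappa a\ell=C(\rho,h)$. □

## 5 A Random Walk Metropolis Example

We keep the target $\pi(dx)=2e^{-2x}dx$ on $(0,\infty)$, and use the random walk Metropolis sampler with increments uniform on $[-\delta,\delta]$, where $0<\delta\le1/2$. Let $\nu$ be the law of the increments.

**Proof of Theorem 3.1(d)**: We treat large and small values of $k\delta$ separately.

*Large $k\delta$.* Put $m(s)=e^{-|s|}1_{\{|s|\le\delta\}}/(2\delta)$. Off the diagonal, $(X,Y)$ has density $2e^{-x-y}m(x-y)$. With $\psi$ as in (15), expanding the square gives

$$\mathcal E(g)=\gamma_0\|\psi\|^2+J_+(\psi)-\int_0^\delta Q\psi^2, \tag{17}$$

where

$$J_+(\psi)=\frac12\iint_{x,y>0}m(x-y)\{\psi(x)-\psi(y)\}^2\,dx\,dy,$$

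$$\gamma_0=\frac1{2\delta}\int_0^\delta(1-e^{-s})^2ds\le\frac{\delta^2}6,\qquad Q(x)=\frac1{2\delta}\int_x^\delta(1-e^{-s})\,ds\le\frac\delta4 .$$

Add a constant to $g$ so that $\int_0^\delta\psi=0$. Restricting the double integral to $[0,\delta]^2$ shows that $\int_0^\delta\psi^2\le2e^\delta J_+(\psi)\le4J_+(\psi)$. It follows that

$$\int_0^\delta Q\psi^2\le\tfrac12J_+(\psi),\qquad J_\nu(\psi)\le e^\delta J_+(\psi)+\tfrac12\int_0^\delta\psi^2\le4J_+(\psi).$$

Hence $\mathcal E(g)\ge\gamma_0\|\psi\|^2+J_\nu(\psi)/8$. Inserting the functions $g_n$ of Section 4.2 into (17) shows that $\gamma=\gamma_0$, and so $\rho-\rho_k\ge\Lambda_k(\nu)/8$. The Fourier transform of $m$ is at least $-2/3$ and $\rho\ge23/24$, so $\rho$ is again the convergence rate.

Apply Lemma 4.1 with $\sigma=\delta/\sqrt3$. Since $\kappa>1$, there is an absolute constant $K\ge1$ such that

$$\rho-\rho_k\ge\frac{\delta}{14k}\qquad\text{whenever }k\delta\ge K. \tag{18}$$

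*Small $k\delta$.* First let $g$ be an indicator function. Put $I_i=(i\delta/2,(i+1)\delta/2]$ for $i\ge0$, and let $D_i$ be the Lebesgue average of $|g(x)-g(y)|$ over $I_i\times I_{i+1}$. On this square the density of $(X,Y)$ is at least $e^{-(i+2)\delta}/\delta$. Therefore

$$\mathcal E(g)\ge\frac\delta{4e}\sum_ie^{-i\delta}D_i .$$

Let $\bar g$ be the average of $g$ over $I_0$. By the triangle inequality, the average of $|g-\bar g|$ over $I_n$ is at most $2D_0$ if $n=0$, and at most $\sum_{i<n}D_i$ if $n\ge1$. The density of $\pi$ on $I_n$ is at most $2e^{-n\delta}$, and $\sum_{n>i}\delta e^{-n\delta}\le e^{-i\delta}$. Thus

$$\operatorname{Var}g\le\pi|g-\bar g|\le2\delta D_0+\sum_ie^{-i\delta}D_i\le2\sum_ie^{-i\delta}D_i,$$

and so $\gamma_2\ge\delta/22$.

Next, any $g$ with at most $k$ values is a constant plus $\sum_{i=1}^{k-1}c_i1_{A_i}$, with $c_i\ge0$ and the sets $A_i$ nested. The increments of these indicators between two points never have opposite signs. Hence

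$$\mathcal E(g)\ge\sum_ic_i^2\,\mathcal E(1_{A_i})\ge\gamma_2\sum_ic_i^2\operatorname{Var}1_{A_i}\ge\frac{\gamma_2}{k-1}\operatorname{Var}g .$$

Consequently,

$$\rho-\rho_k\ge\frac\delta{22k}-\frac{\delta^2}6\ge\frac\delta{44k}\qquad\text{whenever }k\delta\le\tfrac18 .$$

*Intermediate $k\delta$.* If $1/8<k\delta<K$, put $k'=\lceil K/\delta\rceil$, so that $k\le k'\le16Kk$. By monotonicity and (18),

$$\rho-\rho_k\ge\rho-\rho_{k'}\ge\frac{\delta}{224Kk}.$$

This last lower bound therefore holds for all $k\ge2$. Since $0<1-\rho\le\delta^2/6$, and $\delta$ may be arbitrarily small, the result follows. □

## 6 Discussion

The equality found by Brooks and Roberts (1999) is the case $h=\rho$ of an inequality that holds for every reversible sampler with an atomless target. Theorem 3.1(c) shows that, for any prescribed $h<\rho<1$, there are chains for which no finite number of cells gives equality.

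In terms of the relaxation time $1/(1-\rho)$, part (a) gives

$$1\le\frac{1-\rho_k}{1-\rho}\le1+\frac{40}{k\sqrt{1-\rho}}\qquad(\rho<1).$$

So a number of cells of order $\epsilon^{-1}(1-\rho)^{-1/2}$ suffices to recover the relaxation time within a factor $1+\epsilon$. By Section 5, this order is necessary even for a one-dimensional Metropolis sampler. For a positive sampler thinned by a factor $s$, the upper bound applies with $\rho^s$ in place of $\rho$. Once $s$ is comparable to the relaxation time, $O(1/\epsilon)$ cells are enough.

The results have some limits. The constants 40 and 57 have not been optimised. The sharp constant $C(\rho,h)$ concerns a fixed chain as $k\to\infty$, and we do not claim that this limit is uniform over chains. Finally, the results concern the exact stationary transition probabilities of a well-chosen partition, and do not address the error in estimating them from a finite run. For a given functional, Theorem 3.2 guarantees only that suitable quantiles nearly reach its own autocorrelation, so recovering $\rho$ in this way still requires a functional that mixes slowly.
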